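\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\vec{x}}

\title{\LARGE \bf A short stability proof for straight-line path-following by unicycles using monotonic score functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Clark, Hariprasad, and Poonawala for a unicycle that follows a straight path using one scalar score computed from its sensor. The score is assumed to be continuous, to vanish when the robot is on the path and aligned with it, and to decrease strictly in both heading error and lateral offset. The key observation is that the curvature of the robot's own track inherits these properties. The closed loop therefore has an explicit energy, and local asymptotic stability follows from two sign checks and compactness. No stability theorem is quoted and no approximation is made. The proof covers all admissible gains, does not differentiate the score, and gives an explicit subset of the region of attraction.
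\end{abstract}

\section{Introduction}
Steering a wheeled robot onto a prescribed path is a basic task in navigation. Classical controllers feed back the lateral offset and the heading error, and are designed so that a chosen energy-like function of these quantities decreases~\cite{micaelli,wit,zhang}. Strict Lyapunov functions are also known for controllers of this kind~\cite{malisoff}.

When the state is hard to measure, a learned map can turn sensor readings directly into commands~\cite{giusti}. Such a controller does not come with a Lyapunov function. For classifiers, one can search for a certificate numerically, using an estimated model of the sensor~\cite{poonawala}.

Clark, Hariprasad, and Poonawala~\cite{clark} avoid the sensor model by reducing each reading to a scalar score. Their main theorem states that, for a straight path, a continuously differentiable score that vanishes at the desired state and has negative partial derivatives yields local asymptotic stability, provided a ratio of gains is small. The proof rests on five lemmas. They parametrize the zero set of the score, enclose it in two cones, show that solutions approach the cones, make the cones invariant by restricting the gains, and establish Lyapunov stability separately.

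A second route, linearization, is mentioned without details in~\cite[Remark~1]{clark}. It is the simplest earlier argument we know of. It leaves the nonlinear part of the work to Lyapunov's indirect method, and its conclusion concerns an unspecified small neighborhood. We would like an argument that is short with nothing left to a quoted stability theorem, and that uses monotonicity directly.

\paragraph*{Contributions}
This paper gives such an argument. Dividing the angular velocity by the forward velocity exhibits the closed loop as a damped oscillator, whose energy can be written down for any monotonic score. We obtain \cite[Theorem~1]{clark}, again for straight paths, with no restriction on the ratio of gains and with continuity and strict monotonicity in place of the derivative conditions.

The techniques are classical. The energy is analogous to that of a generalized Li\'enard oscillator~\cite{levinson} and to those in~\cite{micaelli,wit,zhang}. The use of a second function where the energy stops decreasing is Matrosov's idea~\cite{matrosov}, and a position--velocity cross term is the usual choice for it (compare \cite[Ch.~4]{khalil} and~\cite{malisoff}). What we add is the observation that the controller of~\cite{clark}, which was not designed from an energy, has one.

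\section{Path-Following Problem}
As in the analysis of~\cite{clark}, the path is an oriented straight line. Let $s$ be the robot's position along the line, $d$ its signed offset, and $\theta$ its heading relative to the line. With forward velocity $v$ and angular velocity $\omega$, the unicycle obeys
\begin{equation*}
\dot s = v\cos\theta, \qquad \dot d = v\sin\theta, \qquad \dot\theta = \omega .
\end{equation*}
The robot \textbf{follows the path} if $d(t)\to 0$ while $\dot s$ stays positive. We write $\vx=(\theta,d)$ and work on the open rectangle
\begin{equation*}
X=\{\vx\in\R^2 \colon |\theta|<\theta^*,\ |d|<d^*\},
\end{equation*}
where $0<\theta^*\le\pi/2$ and $d^*>0$. The state space in~\cite{clark} has $\theta^*=\pi/2$. Smaller rectangles accommodate scores that are monotonic only near the origin.

\section{Sensor-driven Path-Following Control}
This section recalls the controller of~\cite{clark} and states our hypothesis.

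\subsection{Kinematic Control Law}
In state $\vx$ the sensor returns a measurement $H(\vx)$, to which a designed or learned map $\tilde F$ assigns a real number. Only the \textbf{state-based score function} $F=\tilde F\circ H\colon X\to\R$ enters the analysis. The commands are
\begin{equation}
\omega=\gamma F, \qquad v=\beta e^{-\alpha F^2}, \label{eq:law}
\end{equation}
and the admissible gains are $\alpha\ge 0$, $\beta>0$, $\gamma>0$. Since $v>0$, we have $\dot s>0$ throughout $X$.

\subsection{Conditions On The Score Function}
The hypothesis in~\cite{clark} is that $F$ is continuously differentiable, with
\begin{equation}
F(\vec 0)=0, \qquad \frac{\partial F}{\partial\theta}<0, \qquad \frac{\partial F}{\partial d}<0 \quad\text{on } X. \label{eq:conditions}
\end{equation}
We use only the following consequence of it.

\begin{definition}
A score $F\colon X\to\R$ is \textbf{monotonic} if it is continuous, $F(\vec 0)=0$, and it is strictly decreasing in each variable when the other is held fixed.
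\end{definition}

\section{Closed-Loop Analysis}
Throughout this section, $F$ is monotonic and the gains are admissible.

\subsection{State-Space Model}
The curvature of the track drawn by the robot is
\begin{equation*}
\kappa=\frac{\omega}{v}=\frac{\gamma}{\beta}\,F e^{\alpha F^2}.
\end{equation*}
The map $z\mapsto ze^{\alpha z^2}$ is continuous, strictly increasing, and fixes $0$. Hence \textbf{$\kappa$ is monotonic too}. The closed loop under~\eqref{eq:law} is
\begin{equation}
\dot\theta=v\,\kappa(\theta,d), \qquad \dot d=v\sin\theta, \label{eq:loop}
\end{equation}
where $v=v(\theta,d)$ is continuous and positive.

We use only the basic existence theory for continuous vector fields: a solution starts at each point of $X$, and a forward maximal solution that stays in a compact subset of $X$ exists for all $t\ge0$~\cite[Ch.~II]{hartman}. Uniqueness is not needed, since our statements apply to every forward maximal solution.

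\subsection{Asymptotic Stability}
Think of $d$ as a position and $\theta$ as a velocity. Then $\kappa(0,d)$ is a restoring force, and the rest of the steering, $\kappa(\theta,d)-\kappa(0,d)$, is friction. This suggests the energy and cross term
\begin{equation}
V=1-\cos\theta-\int_0^d\kappa(0,u)\,\mathrm{d}u, \qquad U=\theta d. \label{eq:V}
\end{equation}
Both are continuously differentiable, so their derivatives $\dot V$ and $\dot U$ along~\eqref{eq:loop} are continuous functions on $X$.

\begin{lemma}
\label{lem:signs}
The function $V$ vanishes at the origin and is positive elsewhere in $X$, and $\dot V\le 0$ on $X$. At each $\vx\ne\vec 0$, either $\dot V<0$ or $\dot U<0$.
\end{lemma}
\begin{proof}
For $u\neq 0$, the numbers $u$ and $\kappa(0,u)$ have opposite signs, which gives the first claim. By~\eqref{eq:loop},
\begin{equation}
\dot V=v\sin\theta\,\bigl[\kappa(\theta,d)-\kappa(0,d)\bigr]. \label{eq:Vdot}
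\end{equation}
If $\theta\ne0$, the bracket and $\sin\theta$ have opposite signs, so $\dot V<0$. If $\theta=0$, then $\dot V=0$ and
\begin{equation}
\dot U=v\,d\,\kappa(0,d), \label{eq:Udot}
\end{equation}
which is negative unless $d=0$.
\end{proof}

These signs force all the energy to dissipate.

\begin{lemma}
\label{lem:converge}
A solution of~\eqref{eq:loop} that stays in a compact set $C\subset X$ converges to the origin.
\end{lemma}
\begin{proof}
Along the solution, $V$ decreases to a limit $c\ge0$. Suppose $c>0$. The solution then lies in the compact set $K=\{\vx\in C\colon V(\vx)\ge c\}$, which omits the origin. By Lemma~\ref{lem:signs}, the open sets
\begin{equation*}
\{\vx\in X\colon n\dot V+\dot U<0\}, \qquad n=1,2,\dots,
\end{equation*}
increase with $n$ and cover $K$, so one of them contains $K$. For this $n$, the maximum of $n\dot V+\dot U$ on $K$ is negative. Thus $nV+U\to-\infty$ along the solution, although $nV+U$ is bounded on $K$. Hence $c=0$. Since $C$ is compact and $V$ vanishes only at the origin, $\vx(t)\to\vec 0$.
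\end{proof}

The main result now follows.

\begin{theorem}
\label{thm:main}
Let $F$ be monotonic, as it is under~\eqref{eq:conditions}, and let $\alpha\ge0$ and $\beta,\gamma>0$ be arbitrary. Then the origin of the straight-path closed loop~\eqref{eq:loop} is locally asymptotically stable. More precisely, if $R\subset X$ is any compact neighborhood of the origin, then every solution starting in
\begin{equation*}
\Omega_R=\Bigl\{\vx\in R\colon V(\vx)<\min_{\partial R}V\Bigr\}
\end{equation*}
stays in $R$ for all $t\ge0$ and converges to the origin.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:signs}, $\min_{\partial R}V>0$, so $\Omega_R$ is a neighborhood of the origin. A solution starting in $\Omega_R$ cannot reach $\partial R$, because $V$ does not increase. It therefore stays in $R$, exists for all $t\ge 0$, and converges to the origin by Lemma~\ref{lem:converge}. As $R$ may be arbitrarily small, the origin is also Lyapunov stable.
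\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{clark}, since the gains selected there are admissible. The argument in~\cite{clark} also deduces convergence inside its invariant cones. Lemma~\ref{lem:converge} gives convergence inside every compact positively invariant subset of $X$, whatever its shape.
\end{remark}

\begin{remark}
\label{rem:box}
For a rectangle $R=[-a,a]\times[-b,b]\subset X$,
\begin{equation*}
\min_{\partial R}V=\min\{1-\cos a,\ V(0,b),\ V(0,-b)\}.
\end{equation*}
Once monotonicity is known, computing $\Omega_R$ thus requires the values of the score only on the line $\theta=0$.
\end{remark}

\section{Examples}
The following examples illustrate the theorem and are not used in its proof.

\subsection{A Linear Score}
The training labels in~\cite{clark} are the signs of $-\theta-d$. Take this function as the score, with $\alpha=0$ and $\theta^*=\pi/2$. Then
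\begin{equation*}
V=1-\cos\theta+\frac{\gamma}{2\beta}d^2, \qquad \dot V=-\gamma\,\theta\sin\theta .
\end{equation*}
Letting the rectangle in Remark~\ref{rem:box} grow to $X$ shows that the robot follows the path from every $(\theta_0,d_0)\in X$ at which $V<\min\{1,\gamma (d^*)^2/(2\beta)\}$. Since $V$ does not increase, these solutions satisfy
\begin{equation*}
d(t)^2\le d_0^2+\frac{2\beta}{\gamma}\,(1-\cos\theta_0).
\end{equation*}
Here the ratio $\beta/\gamma$ bounds how far the offset can grow, although it has no bearing on local stability.

\subsection{A Degenerate Score}
The score $F=-\theta^3-d^3$ is monotonic, so Theorem~\ref{thm:main} applies. It violates~\eqref{eq:conditions} at the origin, where the Jacobian of the closed loop is nilpotent. Neither the theorem of~\cite{clark} nor linearization covers it.

\subsection{A Biased Score}
Let $F$ be continuous and strictly decreasing in each variable, but suppose $F(0,\bar d)=0$ for some $0<|\bar d|<d^*$. The kinematics are unchanged when $d$ is replaced by $d-\bar d$. Applying Theorem~\ref{thm:main} on a rectangle centered at $(0,\bar d)$ shows that this state is locally asymptotically stable. A robot that starts near it converges to a line parallel to the intended path. This agrees with the explanation proposed in \cite[Section~VI]{clark} for the offsets observed in experiments.

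\section{Discussion \& Future Work}
The only derivatives along solutions that the proof evaluates are~\eqref{eq:Vdot} and~\eqref{eq:Udot}. The implicit function theorem, the cones, the entry times, and the gain threshold of~\cite{clark} are not needed. We do not reprove the invariance of those cones, which is an intermediate step there and not part of the theorem.

We close by comparing with linearization. Under~\eqref{eq:conditions}, the Jacobian at the origin has trace $\gamma\,\partial_\theta F(\vec 0)<0$ and determinant $-\beta\gamma\,\partial_dF(\vec 0)>0$. Local stability for all gains is therefore already implicit in \cite[Remark~1]{clark} for such scores. If a textbook stability theorem may be quoted, both routes take a few lines: that one quotes the indirect method, and ours could quote LaSalle's principle after~\eqref{eq:Vdot}.

The difference appears when the proofs are written in full. The standard proof of the indirect method~\cite[Ch.~4]{khalil} passes from the eigenvalues to a solution of the matrix Lyapunov equation, absorbs a Taylor remainder on a small neighborhood, and then applies the direct method. In the plane the matrix equation can be solved by hand, but the remainder must still be estimated. Our proof has no linear system, matrix equation, or error term. Lemma~\ref{lem:converge} and Theorem~\ref{thm:main} are the direct method itself, with one extra use of compactness. Because~\eqref{eq:Vdot} is exact on all of $X$, the same lines cover nonsmooth scores and give the sets $\Omega_R$. Linearization does give an exponential rate under~\eqref{eq:conditions}, which neither \cite[Theorem~1]{clark} nor Theorem~\ref{thm:main} asserts.

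Our results assume a straight path and a score that depends on $(\theta,d)$ alone. On a curved path, $\dot V$ acquires a term of indefinite sign. A natural next step is to use $nV+U$ to bound the resulting deviation explicitly, along the lines of the robustness analysis in~\cite{malisoff}.

\end{document}
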